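\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
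\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\frac1N\sum_i}

\begin{document}
\title{Linear Controls Are Asymptotically Optimal for\\
Partially Observed Mean-Field LQG Teams\\ with a Hyperbolically Unstable Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ cooperating agents with linear dynamics, additive Gaussian noise
and quadratic cost. Each agent sees only its own noisy observation. The
observation noise may enter the state, and the observations may depend on the
average state and the average control. We assume definiteness, stabilizability
and detectability, and start the centralized filter in steady state. We treat
the case where the optimal mean-field feedback leaves the population average
unstable, with no eigenvalue on the imaginary axis. Although the agents can
signal to each other, nonlinear and asymmetric controls gain nothing at leading
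order. One linear time-varying rule, used by all agents, attains the least
possible loss relative to the mean-field value. This holds up to a factor
$1+o(1)$ for the long-run average cost, and up to an additive $o(1)$ on horizons
$O(\log N)$. If the only unstable eigenvalue is a simple real $\lambda$, the
loss is quantized. On the horizon $\theta\log N/(2\lambda)$, with $\theta$ not
an integer, it converges to $\kappa\lfloor\theta\rfloor$, where $\kappa$ is the
value of a deterministic variational problem. The long-run loss is then
asymptotic to $2\lambda\kappa/\log N$.
\end{abstract}

\section{Introduction}

\subsection{Basic Notations}

For a family $a_1,\dots,a_N$, $N\ge2$, put $\bar a=\av a_i$ and
$\tilde a_i=a_i-\bar a$. We write $|x|_Q^2=x^\top Qx$ and
\[
\sigma=N^{-1/2},\qquad \ell=(\log N)^{1/4}.
\]
The symbol $\|\cdot\|$ denotes the norm of $L^2=L^2(0,T)$, with values in a
Euclidean space, and also the operator norm on $L^2$. The Hilbert--Schmidt norm
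is $\|\cdot\|_2$.

An operator is \emph{causal} if, for each $t$, it preserves the property of
vanishing on $[0,t]$. A \emph{kernel} is a causal Hilbert--Schmidt operator,
$(Ky)(t)=\int_0^tK(t,s)y(s)ds$. For a square kernel, Gronwall's inequality and
the Fredholm alternative show that $\Id-K$ has a causal inverse, with
\begin{equation}\label{volt}
\|(\Id-K)^{-1}\|\le\sqrt2\exp\|K\|_2^2 .
\end{equation}

The letter $C$ denotes constants that may depend on the model and on parameters
declared fixed, but not on $N$, the horizon or the control. Terms $o(1)$ refer
to $N\to\infty$ and are uniform in the same sense.

\subsection{Formulation of the Mean-Field Team Problem Under Partial Observation}

The state and the observation of agent $i\in\{1,\dots,N\}$ satisfy
\begin{align}
dx_i&=(A_1x_i+A_2\bar x+B_1u_i+B_2\bar u)dt+D\,dW_i+F\,dW_i^u,\label{state}\\
dY_i&=h_i\,dt+dW_i^u,\qquad h_i=H_1x_i+H_2\bar x+L_1u_i+L_2\bar u.\label{obs}
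\end{align}
The coefficients are constant matrices of any compatible sizes. The running
cost is
\[
l=\av\big(|x_i|_{Q_1}^2+|u_i|^2\big)+|\bar x|_{Q_2}^2+|\bar u|_{R_2}^2,
\]
with symmetric weights. Put $A=A_1+A_2$, define $B,H,L,Q$ in the same way, and
put $R=\Id+R_2$.

\begin{ass}\label{a1}
The matrices $Q_1,Q,R,DD^\top$ are positive definite. The pairs $(A_1,B_1)$ and
$(A,B)$ are stabilizable, and $(A_1,H_1)$ and $(A,H)$ are detectable.
\end{ass}

Let $P,\Sigma_1,\Sigma$ be the stabilizing solutions of the Riccati equations
\begin{align*}
A_1^\top P+PA_1+Q_1&=\Theta^\top\Theta,&\Theta&=B_1^\top P,\\
A_1\Sigma_1+\Sigma_1A_1^\top+DD^\top+FF^\top&=G_1G_1^\top,&G_1&=\Sigma_1H_1^\top+F,\\
A\Sigma+\Sigma A^\top+DD^\top+FF^\top&=GG^\top,&G&=\Sigma H^\top+F.
\end{align*}
Throughout, $x_i(0)=\tilde\chi_i+\sigma\chi_0$, where $\chi_0\sim N(0,\Sigma)$
and $\chi_1,\dots,\chi_N\sim N(0,\Sigma_1)$ are independent. This starts the
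centralized Kalman filter in steady state.

We use the weak formulation. Under a reference probability $\mathbb P$, the
$W_i$ and $Y_i$ are independent standard Brownian motions, independent of the
initial states. Substituting $dW_i^u=dY_i-h_idt$ into \eqref{state} defines the
states. Let $Z^u$ be the stochastic exponential of $\sum_i\int h_i\cdot dY_i$.

\begin{defn}
A control $u=(u_1,\dots,u_N)$ is \emph{admissible} if each $u_i$ is
$\mathscr F^{Y_i}$-progressive with locally square integrable paths, $Z^u$ is a
martingale, and $\E^u\int_0^T|u|^2dt<\infty$ for all $T$. Here $\E^u$ is the
expectation under $d\mathbb P^u=Z^u(T)d\mathbb P$.
\end{defn}

The agents may thus use different nonlinear rules, with unlimited memory and
arbitrary dependence on $N$.

\begin{pro}
Find the infimum $V_N(T)$, over admissible controls, of
\[
J_{N,T}(u)=\E^u\Big[\int_0^Tl\,dt+\av|x_i(T)|_P^2\Big].
\]
\end{pro}

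\begin{pro}
Find the infimum $J_N$, over admissible controls, of
\[
J_N(u)=\limsup_{T\to\infty}\frac1T\E^u\int_0^Tl\,dt.
\]
\end{pro}

Each agent can compute the local filter and innovation
\[
d\hat x_i=(A_1\hat x_i+B_1u_i)dt+G_1dI_i,\qquad
dI_i=dY_i-(H_1\hat x_i+L_1u_i)dt,
\]
both started at zero. In the mean-field problem, $\bar x$ and $\bar u$ are
replaced by expectations under the controlled probability. Separating means
from deviations reduces it to a classical LQG problem. The optimal feedback is
$-\Theta\hat x_i$, the optimal means are zero, and the values are
\[
J_\infty=\tr\big(P(DD^\top+FF^\top)\big)+\tr(\Theta\Sigma_1\Theta^\top),\qquad
V_\infty(T)=\tr(P\Sigma_1)+TJ_\infty .
\]
We measure departures from this feedback by $v_i=u_i+\Theta\hat x_i$.

\begin{defn}
A control is \emph{linear} if $v_i(t)=\int_0^tK(t,s)dI_i(s)$ for all $i$, with
one deterministic, locally square integrable $K$. The infima over linear
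controls are $V_N^{\rm lin}(T)$ and $J_N^{\rm lin}$.
\end{defn}

By \eqref{volt}, such a rule determines $u_i$ as a Wiener integral of $Y_i$.
The $h_i$ are then Gaussian under $\mathbb P$, so Novikov's condition on short
intervals gives admissibility. To \emph{apply} a kernel $K$ on $[s,s+T]$ means
to take $v_i(s+t)=\int_0^tK(t,r)dI_i(s+r)$. To \emph{wait} means to take $v_i=0$.

The population averages are governed by the matrices
\begin{gather*}
\cA=\begin{pmatrix}A&-B\Theta\\G_1H&A_1-B_1\Theta-G_1(H_1+L_2\Theta)\end{pmatrix},\quad
\cB=\begin{pmatrix}B\\B_1+G_1L_2\end{pmatrix},\quad
\cG=\begin{pmatrix}G\\G_1\end{pmatrix},\\
\cC=\big(H,\ -H_1-L_2\Theta\big),\quad \cD=L_2,\quad
\cA_0=\cA-\cG\cC,\quad\cB_0=\cB-\cG\cD .
\end{gather*}

\begin{ass}\label{a2}
The matrix $\cA$ has no eigenvalue on the imaginary axis, and the largest real
part $\lambda$ of its eigenvalues is positive.
\end{ass}

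We write $\Pi_+$ and $\Pi_-$ for the unstable and stable spectral projections of
$\cA$. The next lemma isolates the part of the cost that depends on the control.

\begin{lem}\label{red}
Let Assumption \ref{a1} hold. Then $\cA_0$ is Hurwitz and $(\cA,\cB)$ is
stabilizable. For an admissible $u$, let $\mathscr F^Y$ be the filtration of
all observations, and put
\[
m(t)=\E^u[\bar x(t)|\mathscr F^Y_t],\quad \zeta=(m,\bar{\hat x}),\quad
\Xi=\bar I,\quad\eta=\cC\zeta+\cD\bar v .
\]
Under $\mathbb P^u$, the processes $\beta_i=I_i-\int\eta\,dt$ are independent
standard $\mathscr F^Y$-Brownian motions. With $\nu=\sqrt N\bar\beta$, we have
$\zeta(0)=0$, $d\Xi=\eta\,dt+\sigma d\nu$ and
\begin{equation}\label{zeta}
d\zeta=(\cA\zeta+\cB\bar v)dt+\sigma\cG d\nu=(\cA_0\zeta+\cB_0\bar v)dt+\cG d\Xi .
\end{equation}
Moreover, with
\[
c=\av|\tilde v_i|^2+|\bar x|_Q^2+|\bar u|_R^2,\qquad q=\av|v_i|^2+|\zeta|^2,
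\]
we have
\begin{gather}
J_{N,T}(u)=\Big(1-\frac1N\Big)V_\infty(T)+\E^u\int_0^Tc\,dt+\E^u|\bar x(T)|_P^2,\label{id}\\
\E^u\int_0^Tq\,dt\le C\,\E^u\int_0^Tc\,dt+\frac{CT}N,\qquad
\E^u|\bar x|^2\le\E^u|\zeta|^2+\frac CN.\label{qc}
\end{gather}
\end{lem}

\begin{proof}
The matrix $\cA_0$ is block triangular with diagonal blocks $A-GH$ and
$A_1-B_1\Theta$. If $A+B\Theta'$ is Hurwitz, so is $\cA+\cB(\Theta',\Theta)$,
which is block triangular with second diagonal block $A_1-G_1H_1$.

The system splits into two parts with independent noises and initial states.
The deviations have coefficients $(A_1,B_1,H_1,L_1)$. The average has
coefficients $(A,B,H,L)$ and noise of size $\sigma$. The Kalman--Bucy filter
is valid for inputs adapted to the observations, because such inputs are frozen
in the Kallianpur--Striebel formula; compare Liptser and Shiryaev (2001,
Chapter 12). Hence $\E^u[\tilde x_i|\mathscr F_t^Y]=\hat x_i-\bar{\hat x}$, with
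error covariance $(1-1/N)\Sigma_1$. Also
\[
dm=(Am+B\bar u)dt+G\big(d\bar Y-(Hm+L\bar u)dt\big),
\]
with error covariance $\Sigma/N$. The innovation of $Y_i$ is
$dI_i-(Hm-H_1\bar{\hat x}+L_2\bar u)dt=d\beta_i$. This gives \eqref{zeta}.

Write $l=\av(|\tilde x_i|_{Q_1}^2+|\tilde u_i|^2)+|\bar x|_Q^2+|\bar u|_R^2$ and
apply It\^o's formula to $\av|\tilde x_i|_P^2$. Completing the square leaves
the terms
\[
\E^u|\tilde u_i+\Theta\tilde x_i|^2=\E^u|\tilde v_i|^2+(1-1/N)\tr(\Theta\Sigma_1\Theta^\top),
\]
and \eqref{id} follows. Finally, \eqref{qc} follows from
$\E^u|\bar x|^2=\E^u|m|^2+\tr\Sigma/N$, from $\bar v=\bar u+\Theta\bar{\hat x}$,
and from the stable equation
\[
d\bar{\hat x}=\big((A_1-G_1H_1)\bar{\hat x}+G_1Hm+(B_1+G_1L_2)\bar u\big)dt+\sigma G_1d\nu.\qedhere
\]
\end{proof}

\subsection{Related Development and Contributions of This Paper}

Tang and Meng (2016) proved maximum principles for partially observed
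mean-field equations in which the observation noise drives the state and the
observation depends on the control and on its mean. They also proposed a Riccati
feedback for a linear quadratic example. Equations \eqref{state}--\eqref{obs}
are a linear $N$-agent counterpart of that structure, with additive noise.
Their mean-field terms are expectations under the reference probability,
whereas our averages correspond to the controlled one.

In a finite population, an observation that depends on the average control is a
channel between the agents. The information pattern is then nonclassical. For
such patterns linear rules can be suboptimal (Witsenhausen (1968)), even by an
unbounded factor (Mitter and Sahai (1999)).

Several results justify mean-field feedbacks in other situations. Huang, Caines
and Malham\'e (2012) proved asymptotic social optimality when agents observe
their own states. Wang and Zhang (2019), whose work is closest to ours, treated
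coupled dynamics with discounted cost. They showed that the mean-field rule
stabilizes the population only when an analogue of $\cA$ is Hurwitz, and proved
asymptotic optimality under that condition. Arabneydi and Mahajan (2016) proved
that linear rules are optimal when the average state is shared. Bayraktar and
Jian (2026) obtained estimates uniform in time for feedbacks that use this
average. Jackson and Lacker (2023) bounded the cost of distributed control on a
fixed horizon, with uncoupled dynamics. For private observations of a common
state, Bayraktar and Kara (2026) obtained error bounds that grow exponentially
with the horizon.

Under Assumption \ref{a2}, a fluctuation of size $N^{-1/2}$ becomes macroscopic
in time $\log N/(2\lambda)$. To remove it, the agents must close a feedback loop
of order one through each other's observations. We have found no earlier result
on optimality over all decentralized controls in this regime. Under Assumptions
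\ref{a1} and \ref{a2}, we obtain three results.

First, on horizons $O(\log N)$ the team problem reduces, with error $o(1)$, to
a deterministic problem for kernels (Theorem \ref{main}). Second,
$(J_N^{\rm lin}-J_\infty)/(J_N-J_\infty)\to1$, for any number of unstable modes
(Theorem \ref{erg}). Third, for a single real unstable mode we find the exact
limits, and the finite-horizon loss is a staircase function (Theorem
\ref{stair}). For several unstable modes we do not prove that
$(J_N-J_\infty)\log N$ converges. Imaginary eigenvalues and multiplicative noise
are not treated.

The main idea is that observation noise makes the mean response of the
population an entire function, however irregular the individual rules are. Its
derivative is a linear rule. By the Cram\'er--Rao argument, this rule spends no
more effort than the original control. A quantitative Sard theorem then shows
that at some point the derivative also has nearly the required closed-loop gain.

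The tools have known sources. Near-critical values are estimated by polynomial
approximation and B\'ezout's theorem, following Yomdin (1983). The change of
measure is in the spirit of Jabin and Wang (2016) and Lacker (2018). We use the
method of mixtures (de la Pe\~na, Lai and Shao (2009)), a Gaussian H\"older
inequality of Chen, Dafnis and Paouris (2015), and coprime factorizations
(Vidyasagar (1985)). The use of periodic rules to stabilize several plants at
once goes back to Khargonekar, Poolla and Tannenbaum (1985).

Section 2 treats finite horizons and Section 3 the long-run average. Section 4
solves the case of one unstable mode.

\section{Asymptotic Optimality on Logarithmic Horizons}

Let $\cM$ and $\cN$ be the causal operators on $L^2(0,T)$ with transfer functions
\[
\Id-\cC(s-\cA_0)^{-1}\cG\qquad\text{and}\qquad\cD+\cC(s-\cA_0)^{-1}\cB_0 .
\]
Their norms are bounded uniformly in $T$. For a kernel $K$ put
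$\cT_K=\cM-\cN K$, which is invertible by \eqref{volt}. The noiseless closed loop
\begin{equation}\label{det}
\dot z=\cA z+\cB w,\qquad y=\cC z+\cD w,\qquad w=Ky
\end{equation}
satisfies $\dot z=\cA_0z+\cB_0w+\cG y$. Therefore
$\cT_Ky=\cC e^{\cA_0\cdot}z(0)$ and, for bounded $\|K\|_2$,
\begin{equation}\label{zT}
|z(T)|\le C(1+\|\cT_K^{-1}\|)|z(0)| .
\end{equation}
Define
\[
\cE_N(T)=\inf\big\{\|K\|_2^2:\ K\text{ is a kernel on }[0,T],\ \|\cT_K^{-1}\|\le\sqrt N\big\}.
\]

\begin{thm}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and fix $\theta>0$. Uniformly for
$1\le T\le\theta\log N$, as $N\to\infty$, we have $\cE_N(T)=O(1)$ and
\[
V_N(T)=V_\infty(T)+\cE_N(T)+o(1),\qquad V_N^{\rm lin}(T)=V_N(T)+o(1).
\]
\end{thm}

For the rest of this section both assumptions hold, $\theta$ is fixed,
$1\le T\le\theta\log N$, and $N$ is large.

\subsection{Estimates for Linear Controls}

For an operator $X$ write $X_\mu=e^{-\mu t}Xe^{\mu t}$. If $K$ is a kernel and
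$\mu\ge0$, then $\|K_\mu\|_2\le\|K\|_2$. Put $\mu_0=\lambda+1$.

\begin{lem}\label{op}
Fix $C_0$, and let $\|K\|_2\le C_0$.
\begin{enumerate}
\item[(a)] $\|(\cT_K^{-1})_{\mu_0}\|\le C$, and hence $\|\cT_K^{-1}\|\le N^C$.
\item[(b)] $\cM=\cM^\circ+\mathcal R$, where $\|\cM^\circ\|$,
$\|(\cM^\circ)^{-1}\|$ and the rank of $\mathcal R$ are at most $C$.
\item[(c)] There is an orthonormal set $\mathscr H\subset L^2$, independent of
$K$ and with at most $CT$ elements, such that
$\|\cT_K^{-1}\|\le C+C\sqrt T\max_{h\in\mathscr H}\|\cT_K^{-1}h\|$.
\end{enumerate}
\end{lem}

\begin{proof}
The operator $\cM^{-1}-\Id$ has kernel $\cC e^{\cA(t-s)}\cG1_{s<t}$, so
$(\cM^{-1})_{\mu_0}$ is bounded. Since $\cT_K=\cM(\Id-\cM^{-1}\cN K)$, part (a)
follows from \eqref{volt} applied to $(\cM^{-1}\cN K)_{\mu_0}$.

Subtract $\cC e^{\cA(t-s)}\Pi_+\cG$, for all $s$ and $t$, from the kernel of
$\cM^{-1}-\Id$. The subtracted operator has bounded rank, and the remainder
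decays exponentially in $|t-s|$. Thus $\|y\|\le C\|\cM y\|$ on a closed subspace
$\mathcal L$ of bounded codimension. Let $\cM^\circ$ equal $\cM$ on $\mathcal L$
and map $\mathcal L^\perp$ isometrically onto $(\cM\mathcal L)^\perp$. This
proves (b).

Write $\cT_K=\Id-\cD K-\mathcal U$, where $\mathcal U=\Id-\cM+(\cN-\cD)K$ maps
$L^2$ into $H^1$ with norm at most $C$. Let $\pi$ be the projection onto step
functions on a uniform grid of mesh at most $\delta$. Then
$\|(\Id-\pi)\mathcal U\|\le C\delta$. From
$\cT_K^{-1}=(\Id+\cT_K^{-1}\mathcal U)(\Id-\cD K)^{-1}$ and \eqref{volt},
\[
\|\cT_K^{-1}\|\le C\big(1+\|\cT_K^{-1}\pi\|+\delta\|\cT_K^{-1}\|\big).
\]
Choose $\delta$ with $C\delta\le1/2$, and let $\mathscr H$ be an orthonormal
basis of the range of $\pi$.
\end{proof}

A moderate excess in the gain can be removed at negligible cost.

\begin{lem}\label{gain}
Fix $C_0$. If $\|K\|_2\le C_0$ and $\|\cT_K^{-1}\|\le\sqrt Ne^{3\ell}$, there is
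a kernel $K'$ with $\|K'\|_2\le\|K\|_2+o(1)$ and
$\|\cT_{K'}^{-1}\|\le\sqrt Ne^{-\ell}$.
\end{lem}

\begin{proof}
Take $\mu=(\log N)^{-2/3}$. The map $z\mapsto(\cT_K^{-1})_z$ is entire, and its
norm depends only on $\operatorname{Re}z$. The three lines theorem and Lemma
\ref{op}(a) give
\[
\|(\cT_K^{-1})_\mu\|\le C\sqrt N\exp\Big(3\ell-\frac{(\log N)^{1/3}}{2\mu_0}\Big)
\le\tfrac12\sqrt Ne^{-\ell}.
\]
Choose $\mathcal F$ with $\cA+\cB\mathcal F$ Hurwitz. For $h\in L^2$ solve
$\dot z=(\cA+\cB\mathcal F)z+\cG h$, $z(0)=0$, and put
$\mathcal Xh=(\cC+\cD\mathcal F)z+h$ and $\mathcal Yh=\mathcal Fz$. Then
$\dot z=\cA_0z+\cB_0\mathcal Yh+\cG\mathcal Xh$, so that
$\cM\mathcal X-\cN\mathcal Y=\Id$. Also $\|\mathcal X\|\le C$ and
$\|\mathcal Y\|_2\le C\sqrt T$.

The causal operator $\Delta=\cM_\mu-\cM-(\cN_\mu-\cN)K_\mu$ has norm at most
$C\mu$, and
\[
(\cT_K)_\mu=\cM-\cN K_\mu+\Delta=\cM(\Id+\mathcal X\Delta)-\cN(K_\mu+\mathcal Y\Delta).
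\]
Put $K'=(K_\mu+\mathcal Y\Delta)(\Id+\mathcal X\Delta)^{-1}$. Then
$\cT_{K'}^{-1}=(\Id+\mathcal X\Delta)(\cT_K^{-1})_\mu$, and
\[
\|K'\|_2\le(1+C\mu)\big(\|K\|_2+C\mu\sqrt T\big)=\|K\|_2+o(1).\qedhere
\]
\end{proof}

\begin{lem}\label{lin}
(a) Fix $C_0$. Let $\|K\|_2\le C_0$ and $\|\cT_K^{-1}\|\le\sqrt Ne^{-\ell}$. If
$\E^u|\zeta(s)|^2\le C_0/N$ and $K$ is applied on $[s,s+T]$, then on this interval
\[
\E^u|\zeta|^2\le e^{-\ell},\qquad\E^u\int c\,dt\le\|K\|_2^2+o(1).
\]
(b) There are a kernel $K_0$ on $[0,2]$ and an integer $j_0$, depending only on
the model, with the following property. Fix $j\ge j_0$. Starting from
$\E^u|\zeta(s)|^2\le e^{-\ell}$, apply $K_0$ a total of $j+1$ times, with waits
of length $\log N/(4\lambda)$ in between. Over this period
$\E^u\int c\,dt\le(j+1)\|K_0\|_2^2+o(1)$, and at its end $\E^u|\zeta|^2\le C/N$.
\end{lem}

\begin{proof}
Since $\tilde I_i=\tilde\beta_i$, each application of a kernel $K$ contributes
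exactly $(1-1/N)\|K\|_2^2$ to $\E^u\int\av|\tilde v_i|^2dt$.

(a) Shift $s$ to $0$. For deterministic $\psi\in L^2$, equation \eqref{zeta} and
the stochastic Fubini theorem give
\[
\int(\cT_K^*\psi)\cdot d\Xi=\sigma\int\psi\cdot d\nu+\langle\psi,\cC e^{\cA_0\cdot}\zeta(0)\rangle .
\]
Hence $\E^u|\int\psi\cdot d\Xi|^2\le Ce^{-2\ell}\|\psi\|^2$. The components of
$\bar v(t)$ and of $\zeta(t)-e^{\cA_0t}\zeta(0)$ are such integrals. Therefore
$\sup_t\E^u|\zeta(t)|^2+\E^u\|\bar v\|^2\le Ce^{-2\ell}$. Now use \eqref{qc} and
$e^{-\ell}\log N\to0$.

(b) By detectability and stabilizability, there are continuous matrix functions
$O$ and $U$ with
\[
\int_0^1O(r)\cC e^{\cA r}dr=\Pi_+=\int_1^2e^{-\cA t}\cB U(t)dt .
\]
Let $K_0(t,r)=-U(t)O(r)$ for $r<1<t$, and $K_0=0$ otherwise. One application
sends $\zeta$ to $e^{2\cA}\Pi_-\zeta$ plus a noise term of mean square at most
$C/N$. So after each application, at elapsed time $t$, we have
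$\E^u|\zeta|^2\le C(e^{-t/C}e^{-\ell}+1/N)$. A wait multiplies this bound by at
most $C\sqrt N$ in the unstable directions, where it is $C/N$. Thus
$\E^u|\zeta|^2\le Ce^{-\ell}$ throughout, and $\E^u\int|\bar v|^2dt=o(1)$. Both
claims follow for a sufficiently large $j_0$.
\end{proof}

\subsection{Linearization of an Arbitrary Control}

We use Theorem 1 of Chen, Dafnis and Paouris (2015) in the following form. If
a centered Gaussian vector $(X_1,\dots,X_N)$ has covariance at most twice its
block diagonal part, then $\E\prod_ig_i(X_i)\le\prod_i(\E g_i(X_i)^2)^{1/2}$ for
all Borel $g_i\ge0$. For independent standard Brownian motions $\beta_i$, the
covariance of $(\tilde\beta_i)$ in the index $i$ is at most $\Id$ and has
diagonal $1-1/N\ge1/2$. Passing to paths by martingale convergence and Fatou's
lemma gives
\begin{equation}\label{BL}
\E\prod_ig_i(\tilde\beta_i)\le\prod_i\big(\E g_i(\tilde\beta_i)^2\big)^{1/2}.
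\end{equation}
Take $g_i=e^{t\phi_i}$ with bounded $\phi_i$ and let $t\to0$. This yields
\begin{equation}\label{var}
\Var\sum_i\phi_i(\tilde\beta_i)\le2\sum_i\Var\phi_i(\tilde\beta_i),
\end{equation}
which extends coordinatewise to Hilbert-valued $\phi_i$.

\begin{lem}\label{mix}
For all $\alpha,\Lambda>0$ there is $\delta\in(0,1]$ with the following
property. If $\phi_i=\phi_i(\tilde\beta_i)$ are centered Hilbert-valued
variables with $\sum_i\E\|\phi_i\|^2\le\delta$, then
\[
\E\Big[\exp\Big(\alpha\Big\|\sum_i\phi_i\Big\|^2\Big);\ \sum_i\|\phi_i\|^2\le\Lambda\Big]\le3 .
\]
\end{lem}

\begin{proof}
By projection and Fatou's lemma we may assume finite dimension. Put
$S=\sum\phi_i$, $V=\sum\phi_i\phi_i^\top$ and $t=2\sqrt\alpha$. Choose $C_1\ge1$
such that $e^{2tx-x^2/\Lambda}\le1+2tx+2C_1x^2$ for all real $x$. By \eqref{BL},
for each vector $g$,
\[
\E\exp\Big(t\,g^\top S-\frac{g^\top Vg}{2\Lambda}\Big)\le\exp\big(C_1g^\top(\E V)g\big).
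\]
Integrate over a standard Gaussian $g$. For $\delta=1/(4C_1)$, the right side
gives at most $\sqrt2$. The left side gives
\[
\E\Big[\det(\Id+V/\Lambda)^{-1/2}\exp\Big(\frac{t^2}2S^\top(\Id+V/\Lambda)^{-1}S\Big)\Big].
\]
On $\{\tr V\le\Lambda\}$ the integrand is at least $e^{-1/2}e^{\alpha|S|^2}$.
Finally, $\sqrt{2e}<3$.
\end{proof}

The next lemma is a quantitative Sard theorem along a line.

\begin{lem}\label{sard}
Fix $d\ge1$, $r\ge2$ and $C_0$. Let
$\Psi:\{x\in\mathbb C^d:|x|<8r\}\to\mathbb C^d$ be holomorphic, real at real
points, and bounded by $C_0$. Let $k\in\mathbb R^d$ with $|k|\le C_0$, and let
$R_0\ge2$ and $\gamma\ge1$. Consider the $t\in[-2,2]$ for which some real $x$
satisfies
\[
|x|\le r,\qquad\Psi(x)=tk,\qquad\|\Psi'(x)^{-1}\|\le R_0,\qquad|\Psi'(x)^{-1}k|\ge\gamma .
\]
They form a set of Lebesgue measure at most $C(\log R_0)^{d+1}/\gamma$.
\end{lem}

\begin{proof}
The real solutions of $\Psi(x)=tk$ with $\Psi'(x)$ invertible form a
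one-dimensional manifold, on which $dx/dt=\Psi'(x)^{-1}k$. Cover the pairs
$(x,t)$ in the statement by the subsets $\Gamma_j$, $j\le d$, where
$|dx_j/dt|\ge\gamma/\sqrt d$. By the area formula, the projection of $\Gamma_j$
on the $t$-axis has measure at most
\[
\int_{\Gamma_j}|dt|\le\frac{\sqrt d}\gamma\int_{-r}^r\#\{(x,t)\in\Gamma_j:x_j=b\}\,db .
\]
Each point counted is a zero of $\hat\Psi(x,t)=(\Psi(x)-tk,\,x_j-b)$ in the ball
of radius $2r$. Solving the linearized equations shows that
$\|(\hat\Psi')^{-1}\|\le CR_0^2$ there.

The second derivatives of $\hat\Psi$ are bounded on the ball of radius $3r$. So
there is $\delta=C^{-1}R_0^{-2}$ such that
$\|\hat\Psi'(p)^{-1}\hat\Psi'-\Id\|\le1/4$ within distance $\delta$ of each such
zero $p$. In particular, these zeros are $\delta$-separated.

By Cauchy's estimates, the Taylor polynomial of $\hat\Psi$ of degree $n$ at the
origin has $C^1$ error at most $C2^{-n}$ on the ball of radius $3r$. For some
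$n\le C\log R_0$, this error is a small multiple of $R_0^{-4}$. The contraction
principle then gives a nondegenerate zero of the polynomial within $\delta/3$ of
each $p$. By B\'ezout's theorem there are at most $n^{d+1}$ such zeros.
\end{proof}

We can now extract a linear rule from any control of bounded cost.

\begin{prop}\label{key}
Fix $\Lambda,p,\eps>0$. For large $N$ the following holds. Suppose that $u$ is
admissible, $s\ge0$, $0\le E\le\Lambda$, and the event
\[
\Gamma=\Big\{\int_s^{s+T}\av|\tilde v_i|^2dt\le E,\quad\int_s^{s+T}q\,dt\le\Lambda\Big\}
\]
has $\mathbb P^u(\Gamma)\ge p$. Then there is a kernel $K$ on $[0,T]$ with
$\|K\|_2\le\sqrt E+\eps$ and $\|\cT_K^{-1}\|\le\sqrt Ne^{3\ell}$.
\end{prop}

\begin{proof}
\emph{Step 1: normalization.} Approximate each $u_i$ in $L^2(0,s+T)$, in
$\mathbb P$-probability, by bounded simple $\mathscr F^{Y_i}$-predictable
controls. These are admissible. The states, the filters and the densities
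converge in probability, and the densities converge in $L^1$ by Scheff\'e's
lemma. After an arbitrarily small increase of $E$ and $\Lambda$, and after
halving $p$, we may assume that $u$ is bounded and simple. Then $Y_i$ is
recovered from $I_i$ interval by interval. So $v_i$ is a Borel nonanticipative
functional of $I_i$, defined on all continuous paths.

Condition on a past up to time $s$ for which $\Gamma$ has conditional
probability at least $p$, and shift $s$ to $0$. Now $\zeta(0)$ is deterministic.
The law $\bP$ of $(I_1,\dots,I_N)$ is obtained from Wiener measure by adding the
drift $\eta$ to each coordinate. By \eqref{zeta},
\[
\eta=\eta^0(\Xi)+\cN\bar v,\qquad
\eta^0(\xi)(t)=\cC e^{\cA_0t}\zeta(0)+\int_0^t\cC e^{\cA_0(t-r)}\cG\,d\xi(r).
\]
The last integral is defined pathwise by integration by parts.

\emph{Step 2: truncation and the mean response.} Let $n_N\to\infty$ be the
number of powers $M=4^j$ in $[\sqrt\ell,\ell]$. For such an $M$ put
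\[
f_i(t)=v_i(t)\,1\Big\{\int_0^t|v_i|^2dr\le N/M\Big\},\qquad\text{so that }\|f_i\|^2\le N/M .
\]
With $b_i=\sigma\|v_i\|$ we have
$\sqrt{N/M}\,\|\bar v-\bar f\|\le2^{-j}\sum_{b_i>2^{-j}}b_i$. On $\Gamma$, the
sum of the right side over $j$ is at most $2\sum b_i^2\le2\Lambda$. By Markov's
inequality, one can choose $M$ so that
\[
\Gamma_1=\Gamma\cap\{N\|\bar v-\bar f\|^2\le M/n_N\}
\quad\text{satisfies}\quad\bP(\Gamma_1)\ge p-o(1).
\]
Regard $f_i$ as a functional of the path $I_i$. For a continuous path $\xi$
define
\[
\Phi(\xi)=\av\E f_i(\xi+\tilde\beta_i),\qquad
a(t,\xi)=\av\E\int_0^t|f_i(\xi+\tilde\beta_i)(r)|^2dr,
\]
where the $\beta_i$ are independent standard Brownian motions. Both functionals
are nonanticipative.

Put $\eta^*(\xi)=\eta^0(\xi)+\cN\Phi(\xi)$. Let $\bQ$ be obtained from Wiener
measure by adding the drift $\eta^*(\Xi)$ to each coordinate. Under Wiener
measure, $\eta$ and $\eta^*$ are each the sum of a Gaussian process and a
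process bounded in $L^2$, so both changes of measure are valid. The density of
$\bQ$ depends only on $\Xi$. Hence under $\bQ$ the family $(\tilde I_i)$ is
independent of $\Xi$ and has the law of $(\tilde\beta_i)$.

\emph{Step 3: change of measure.} The density of $\bP$ relative to $\bQ$ is
$e^{Z-\langle Z\rangle/2}$, where $Z$ is a continuous $\bQ$-local martingale with
\[
\langle Z\rangle_t=N\int_0^t|\eta-\eta^*|^2dr
\le C_2N\int_0^t\big(|\bar v-\bar f|^2+|\bar f-\Phi(\Xi)|^2\big)dr .
\]
Here $C_2$ depends only on the model. Since $e^{2Z-2\langle Z\rangle}$ is a
supermartingale, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cm}
\E_{\bP}\big[\sqrt X\,e^{-\langle Z\rangle_\tau/2}\big]\le(\E_{\bQ}X)^{1/2}
\end{equation}
for stopping times $\tau\le T$ and variables $X\ge0$ known at time $\tau$.

Take $\delta$ from Lemma \ref{mix} for the parameters $C_2+2$ and $2\Lambda+2$.
Put
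\begin{gather*}
\tau_k=\inf\{t:a(t,\Xi)\ge k\delta\}\wedge T,\qquad
X_k=N\int_{\tau_{k-1}}^{\tau_k}|\bar f-\Phi(\Xi)|^2dt,\\
\Gamma^k=\Big\{\int_0^{\tau_k}\av|v_i|^2dt\le\Lambda,\quad
N\int_0^{\tau_k}|\bar v-\bar f|^2dt\le M/n_N\Big\}\supset\Gamma_1 .
\end{gather*}
Under $\bQ$, condition on $\Xi$; the $\tau_k$ are then deterministic. Apply
Lemma \ref{mix} to $\phi_i=\sigma(f_i-\E_{\bQ}[f_i|\Xi])1_{(\tau_{k-1},\tau_k]}$.
On $\Gamma^k$ we have $\sum\|\phi_i\|^2\le2\Lambda+2$, so
$\E_{\bQ}[e^{(C_2+2)X_k};\Gamma^k]\le3$. By \eqref{cm},
\[
\E_{\bP}\Big[\exp\Big(X_k-\frac{C_2}2\Big(\sum_{j<k}X_j+\frac M{n_N}\Big)\Big);\ \Gamma_1\Big]\le\sqrt3 .
\]
Since $M\to\infty$, induction shows that $1_{\Gamma_1}X_k/M\to0$ in
$\bP$-probability for each fixed $k$. Take $k=\lceil3(\Lambda+1)/\delta\rceil$
and $\tau=\tau_k$. Then $\langle Z\rangle_\tau\le M/2$ on $\Gamma_1$, outside a
set of $\bP$-probability $o(1)$.

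The variables $U_i=\frac MN\int_0^\tau|f_i|^2dt$ lie in $[0,1]$, where
$e^{-2x}\le1-2x/3$. By \eqref{BL},
$\E_{\bQ}[e^{-\sum U_i}|\Xi]\le e^{-Ma(\tau,\Xi)/3}$. Therefore
\[
\bQ\big(\Gamma^k,\ a(\tau,\Xi)=k\delta\big)\le e^{M\Lambda-Mk\delta/3}\le e^{-M}.
\]
By \eqref{cm}, the part of this event where $\langle Z\rangle_\tau\le M/2$ has
$\bP$-probability at most $e^{-M/4}$. When $a(\tau,\Xi)<k\delta$ we have
$\tau=T$. So the event
\[
\Gamma_2=\Gamma\cap\{a(T,\Xi)\le k\delta,\ \langle Z\rangle_T\le M/2\}
\]
has $\bP(\Gamma_2)\ge p/2$. One more use of \eqref{cm} gives
$\bQ(\Gamma_2)\ge p^2e^{-M/2}/4\ge2e^{-\ell}$. On $\Gamma_2$ we also have
$\|\eta^*(\Xi)\|\le\|\eta\|+1\le C$.

\emph{Step 4: the derivative of the mean response.} Fix $\xi$, and put
$\rho=\sqrt{1-1/N}$. Choose the index $i$ uniformly at random, and set
$g=f_i(\xi+\tilde\beta_i)$ and $\mathsf B=\tilde\beta_i/\rho$. Then $\mathsf B$
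is a standard Brownian motion and $\E\|g\|^2=a(T,\xi)$. By the Cameron--Martin
formula,
\begin{equation}\label{CM}
\Phi\Big(\xi+\int_0^\cdot y\,dt\Big)=\E[g\,e_y],\qquad
e_y=\exp\Big(\frac1\rho\int y\cdot d\mathsf B-\frac1{2\rho^2}\int y\cdot y\,dt\Big).
\end{equation}
The right side is an entire function of complex $y\in L^2$, and
$\E|e_y|^2\le e^{2\|y\|^2}$. Its derivative at $0$ is
$K(\xi)y=\rho^{-1}\E[g\int y\cdot d\mathsf B]$, which is causal.

Let $\mathsf Jg$ be the orthogonal projection of $g$ onto the Wiener integrals of
$\mathsf B$. Then $\rho^2\|K(\xi)\|_2^2=\E\|\mathsf Jg\|^2$. For any square
integrable $g'$, the variable $\mathsf Jg'$ is Gaussian, and
$\E\|\mathsf Jg'\|^2=\E\langle g',\mathsf Jg'\rangle$. Bessel's and H\"older's
inequalities thus give
\[
\E\|\mathsf Jg'\|^2\le\Var g',\qquad
(\E\|\mathsf Jg'\|^2)^{1/2}\le3^{1/4}(\E\|g'\|^{4/3})^{3/4}.
\]
Let $\varpi$ be the radial projection of $L^2$ onto the ball of radius $\log N$.
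Apply the first bound to $\varpi(g)$ and the second to $g-\varpi(g)$. When
$a(T,\xi)\le k\delta$, we obtain
\[
\rho\|K(\xi)\|_2\le(\Var\varpi(g))^{1/2}+C(\log N)^{-1/2}.
\]

Let $\hat V$ be the empirical variance of $\varpi(f_1),\dots,\varpi(f_N)$. On
$\Gamma$ we have $f_i=v_i$ for all but at most $\Lambda M$ indices. Since
$\varpi$ is $1$-Lipschitz, $\hat V\le E+o(1)$ there. By \eqref{var}, under
$\bQ$ and given $\Xi=\xi$,
\[
\E_{\bQ}\big[|\hat V-\Var\varpi(g)|\,\big|\,\Xi=\xi\big]\le C\sigma(\log N)^2 .
\]
So the difference exceeds $N^{-1/4}$ with $\bQ$-probability less than
$e^{-\ell}$. Together with Step 3, this shows that the Borel set
\[
\mathscr X=\{\xi:\ a(T,\xi)\le C,\ \|\eta^*(\xi)\|\le C,\ \|K(\xi)\|_2\le\sqrt E+\eps\}
\]
satisfies
\begin{equation}\label{big}
\bQ(\Xi\in\mathscr X)\ge e^{-\ell}.
\end{equation}

\emph{Step 5: large gains are rare.} For a unit vector $h\in L^2$ and
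$\gamma\ge2$, let
$\mathscr X_h=\{\xi\in\mathscr X:\|\cT_{K(\xi)}^{-1}h\|\ge\gamma\}$. We claim that
\begin{equation}\label{rare}
\bQ(\Xi\in\mathscr X_h)\le N^{-1}+(\log N)^C\sqrt N/\gamma .
\end{equation}
Put $\mathcal S(\xi)=\xi-\int_0^\cdot\eta^*(\xi)dt$. Under $\bQ$, the process
$\sqrt N\mathcal S(\Xi)$ is a standard Brownian motion. Thus
$\mathcal S(\Xi)=\omega+t\int_0^\cdot h$, where the scalar $t\sim N(0,1/N)$ is
independent of the path $\omega$. The set $\mathcal S(\mathscr X_h)$ is analytic,
hence universally measurable. By Fubini's theorem it suffices to show, for each
$\omega$, that
\[
\mathscr I=\Big\{t\in[-1,1]:\ \omega+t\int_0^\cdot h\in\mathcal S(\mathscr X_h)\Big\}
\]
has Lebesgue measure at most $(\log N)^C/\gamma$.

Fix $t_0\in\mathscr I$, with a preimage $\xi_0\in\mathscr X_h$. Let
$t\in\mathscr I$ have a preimage $\xi\in\mathscr X_h$. Then
$\xi=\xi_0+\int_0^\cdot y$, where $y=\eta^*(\xi)-\eta^*(\xi_0)+(t-t_0)h$. So
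$\|y\|\le r$ for a constant $r\ge2$, and
\[
\cM y-\cN\Phi_0(y)=(t-t_0)h,\qquad\Phi_0(y)=\E[g(e_y-1)],
\]
with $g$ taken at $\xi_0$. By Lemma \ref{op}(b), this equation reads
\[
y-U(y)=(t-t_0)h^\circ,\qquad
U(y)=(\cM^\circ)^{-1}(\cN\Phi_0(y)-\mathcal Ry),\qquad h^\circ=(\cM^\circ)^{-1}h .
\]

The operator $\E[g\otimes g]$ has trace at most $C$. Off the span of its first
$j$ eigenvectors its norm is at most $C/j$. By the Cauchy--Schwarz inequality,
$\Phi_0(y)$ is bounded and lies within $Cj^{-1/2}$ of that span for all complex
$y$ with $\|y\|\le8r+2$. Take $j$ to be a large constant. We obtain a real
subspace $\mathcal V\ni h^\circ$ of dimension at most $C$, with orthogonal
projection $\pi$, such that
\[
\|(\Id-\pi)U(y)\|\le\tfrac12\qquad\text{for complex }\|y\|\le8r+2 .
\]
By Cauchy's estimate, $(\Id-\pi)U$ is $\frac12$-Lipschitz on the ball of radius
$8r+1$.

For $x$ in the complexification of $\mathcal V$ with $|x|<8r$, the equation
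$z=(\Id-\pi)U(x+z)$ therefore has a unique solution $z(x)$ in the unit ball. It
is holomorphic, $1$-Lipschitz, and real for real $x$. The map
$\Psi(x)=x-\pi U(x+z(x))$ is holomorphic and bounded by $C$.

Each $y$ above equals $x+z(x)$ with $x=\pi y$, and $\Psi(x)=(t-t_0)h^\circ$.
By \eqref{CM}, $\Phi_0'(y)=K(\xi)$. Differentiating the identity
$\Psi(x)=(\Id-U)(x+z(x))$ gives
\[
\Psi'(x)=(\cM^\circ)^{-1}\cT_{K(\xi)}(\Id+z'(x)).
\]
The range of $z'(x)$ is orthogonal to $\mathcal V$. Hence
$\|\Psi'(x)^{-1}\|\le N^C$ by Lemma \ref{op}(a), and
$|\Psi'(x)^{-1}h^\circ|\ge\gamma/2$. Lemma \ref{sard} now bounds the measure of
$\mathscr I$, which proves \eqref{rare}.

\emph{Step 6: conclusion.} Take $\gamma=\sqrt Ne^{2\ell}$ and sum \eqref{rare}
over the set $\mathscr H$ of Lemma \ref{op}(c). The sum is less than
$e^{-\ell}$. By \eqref{big}, some $\xi\in\mathscr X$ lies in none of the
$\mathscr X_h$. By Lemma \ref{op}(c), the kernel $K(\xi)$ has the required
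properties.
\end{proof}

\begin{cor}\label{win}
We have $\cE_N(T)\le C$. For fixed $\eps>0$ and large $N$, every admissible $u$
and every $s\ge0$ satisfy
\[
\E^u\int_s^{s+T}(c+\eps q)dt\ge\cE_N(T)-\eps .
\]
\end{cor}

\begin{proof}
Use the control of Lemma \ref{lin}(b), with $j$ large enough to cover
$[0,\theta\log N]$. By \eqref{qc} it has $\E^u\int_0^Tq\,dt\le C$. Markov's
inequality, Proposition \ref{key} with $E=\Lambda$, and Lemma \ref{gain} give
$\cE_N(T)\le C_3$ for a constant $C_3$.

Put $E=\cE_N(T)-\eps/2$, which we may assume positive. The event
$\{\int_s^{s+T}(c+\eps q)dt\le E\}$ is contained in $\Gamma$ for
$\Lambda=C_3(1+1/\eps)$. Its probability is less than $p=\eps/(2C_3)$ for large
$N$. Otherwise Proposition \ref{key} and Lemma \ref{gain} would give
$\cE_N(T)\le E+\eps/4$. The expectation is thus at least
$(1-p)E\ge\cE_N(T)-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
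Corollary \ref{win} and \eqref{qc} give
$(1+C\eps)\E^u\int_0^Tc\,dt\ge\cE_N(T)-\eps-o(1)$ for every admissible $u$.
Since $\eps$ is arbitrary, \eqref{id} yields
$V_N(T)\ge V_\infty(T)+\cE_N(T)-o(1)$.

Conversely, apply Lemma \ref{gain} to a kernel that attains $\cE_N(T)$ within
$1/N$. Lemma \ref{lin}(a), \eqref{id} and \eqref{qc} then give
$V_N^{\rm lin}(T)\le V_\infty(T)+\cE_N(T)+o(1)$.
\end{proof}

\section{Asymptotic Optimality for the Long-Run Average Cost}

\begin{thm}\label{erg}
Let Assumptions \ref{a1} and \ref{a2} hold. Then $J_N>J_\infty$ for large $N$,
and
\[
\lim_{N\to\infty}\frac{J_N^{\rm lin}-J_\infty}{J_N-J_\infty}=1 .
\]
More precisely, there is $C_*$, depending only on the model, such that for
each fixed $\theta>0$ and $T=\theta\log N$,
\begin{equation}\label{sand}
\cE_N(T)-o(1)\le T(J_N-J_\infty)\le T(J_N^{\rm lin}-J_\infty)\le\cE_N(T)+C_*+o(1).
\end{equation}
\end{thm}

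We first check that the deterministic value does not vanish.

\begin{lem}\label{pos}
Under the same assumptions, $\liminf_N\cE_N(\lambda^{-1}\log N)>0$.
\end{lem}

\begin{proof}
Let $T=\lambda^{-1}\log N$. Choose $\mu\in(\lambda/2,\lambda)$ that is not the
real part of an eigenvalue. Start \eqref{det} at a unit vector in the spectral
subspace of the eigenvalues with real part above $\mu$. Solve the corresponding
components backward from $T$, and the others forward from zero. Young's
inequality gives
\[
1+\|e^{-\mu t}y\|\le C\big(\|e^{-\mu t}w\|+e^{-\mu T}|z(T)|\big).
\]
Also $\|e^{-\mu t}w\|\le\|K\|_2\|e^{-\mu t}y\|$. If $\|K\|_2\le1/C$, it follows
that $|z(T)|\ge N^{\mu/\lambda}/C$. By \eqref{zT}, this excludes
$\|\cT_K^{-1}\|\le\sqrt N$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{erg}]
Let $J_N(u)<\infty$. Since $\av|x_i|^2\le Cl$, the expected terminal cost in
$J_{N,S}(u)$ is bounded along some sequence $S\to\infty$. So \eqref{id} gives
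\[
J_N(u)\ge\Big(1-\frac1N\Big)J_\infty+\liminf_{S\to\infty}\frac1S\E^u\int_0^Sc\,dt .
\]
Sum Corollary \ref{win} over consecutive intervals of length $T$ and use
\eqref{qc}. The lower limit above is at least
$(1+C\eps)^{-1}\big((\cE_N(T)-\eps)/T-C\eps/N\big)$. Since $\eps$ is arbitrary,
the first inequality in \eqref{sand} follows.

For the last inequality, repeat the following cycle. First apply, for time $T$,
the kernel used in the proof of Theorem \ref{main}. Then use Lemma \ref{lin}(b)
with $j=j_0$. By the two parts of that lemma, every cycle starts with
$\E^u|\zeta|^2\le C/N$. Each cycle lasts at least $T$ and contributes at most
$\cE_N(T)+C_*+o(1)$ to $\E^u\int c\,dt$, where $C_*=(j_0+1)\|K_0\|_2^2$.
Now use \eqref{id}.

By \eqref{sand}, $\limsup_N(J_N^{\rm lin}-J_N)\log N\le C_*/\theta$ for every
$\theta$. Hence $J_N^{\rm lin}-J_N=o(1/\log N)$. By \eqref{sand} and Lemma
\ref{pos}, $J_N-J_\infty\ge1/(C\log N)$. The ratio therefore tends to one.
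\end{proof}

\section{Application}

We now compute the limits when there is one unstable mode.

\begin{ass}\label{a3}
The matrix $\cA$ has an algebraically simple eigenvalue $\lambda>0$, and all its
other eigenvalues have negative real parts.
\end{ass}

Let $\mathbf e$ and $\varphi$ be right and left eigenvectors for $\lambda$. Since
$\cA_0$ is Hurwitz, $\cC\mathbf e\ne0$. Normalize so that
$|\cC\mathbf e|^2=2\lambda$ and $\varphi\mathbf e=1$. For an input $w$ put
\[
\dot z=\cA z+\cB w,\quad z(0)=\mathbf e,\qquad y=\cC z+\cD w,\qquad
S(t)=1+\int_0^t|y|^2ds,
\]
and define
\begin{equation}\label{kappa}
\kappa=\inf\Big\{\int_0^b\frac{|w(t)|^2}{S(t)}dt:\ b>0,\ w\in L^2(0,b),\ z(b)=0\Big\}.
\end{equation}

Stabilizability places $\mathbf e$ in the reachable subspace, so $\kappa<\infty$.
Extend a trajectory in \eqref{kappa} by $z=e^{\lambda t}\mathbf e$, $w=0$ for
$t<0$, and by zero for $t>b$. Then $S(t)=\int_{-\infty}^t|y|^2ds$. Since $\cA$
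has no imaginary eigenvalue, Plancherel's theorem gives $S(b)\le C\int|w|^2dt$.
Hence $\kappa>0$.

\begin{thm}\label{stair}
Let Assumptions \ref{a1} and \ref{a3} hold, and put $T_N=\log N/(2\lambda)$.
For every noninteger $\theta>0$,
\[
\lim_{N\to\infty}\big(V_N(\theta T_N)-V_\infty(\theta T_N)\big)=\kappa\lfloor\theta\rfloor .
\]
Moreover,
\[
\lim_{N\to\infty}(J_N-J_\infty)\log N=2\lambda\kappa .
\]
\end{thm}

\begin{proof}
\emph{Lower bounds.} We show that
\begin{equation}\label{one}
\liminf_N\cE_N((1+\alpha)T_N)\ge\kappa\qquad\text{for every }\alpha>0 .
\end{equation}
Fix $\kappa'<\kappa$, and let $\|K\|_2^2\le\kappa'$ and $T=(1+\alpha)T_N$. Start
\eqref{det} at $\mathbf e$. By the Cauchy--Schwarz inequality,
$\int_0^T|w|^2/S\,dt\le\kappa'$.

At any time $t\le T$ we can replace the remaining input as follows. First steer
$\varphi z$ to zero in unit time, which adds at most $C|\varphi z(t)|^2/S(t)$ to
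the integral. Then let the stable part decay. Finally steer it to zero, at
arbitrarily small cost; this is possible because $z$ stays in the reachable
subspace. The definition of $\kappa$ therefore gives
$\kappa\le\kappa'+C|\varphi z(t)|^2/S(t)$.

Thus $\sqrt S\le C|\varphi z|$ on $[0,T]$. It follows that
\[
\frac d{dt}\log|\varphi z|\ge\lambda-C\frac{|w|}{\sqrt S},\qquad
|\varphi z(T)|\ge e^{\lambda T-C\sqrt T}=N^{(1+\alpha)/2-o(1)} .
\]
By \eqref{zT}, $\|\cT_K^{-1}\|>\sqrt N$ for large $N$. This proves \eqref{one}.

For noninteger $\theta>1$, split $[0,\theta T_N]$ into $\lfloor\theta\rfloor$
equal intervals. Corollary \ref{win} and \eqref{one} apply to each of them.
With \eqref{qc} and \eqref{id}, they give the lower bound
$\kappa\lfloor\theta\rfloor$. For $\theta<1$ the lower bound follows from
\eqref{id}. The long-run lower bound follows from \eqref{sand} and \eqref{one}.

\emph{Upper bounds.} Fix $\alpha\in(0,1)$. Take a nearly optimal trajectory in
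\eqref{kappa}, extended to negative times as above. For large $b'$ define
\[
K_*(t,s)=\frac{w(t)y(s)^\top}{\int_{-b'}^t|y|^2dr},\qquad-b'\le s<t\le b .
\]
For $t\ge0$ the denominator is $S(t)-e^{-2\lambda b'}$, so we can arrange that
$\|K_*\|_2^2\le\kappa+\alpha$. Since $K_*y=w$, the closed-loop transition matrix
of $K_*$ annihilates $\mathbf e$.

Let the agents alternate between waiting for time $(1-\alpha)T_N$ and applying
$K_*$. The unstable component built up during a wait is annihilated. Hence the
states $\zeta_j$ at the ends of the cycles satisfy
$\E^u|\zeta_{j+1}|^2\le o(1)\E^u|\zeta_j|^2+C/N$, and so
$\E^u|\zeta_j|^2\le C/N$. Within a cycle, $\E^u|\zeta|^2$ and
$\E^u\int|\bar v|^2dt$ are at most $CN^{-\alpha}$.

Each wait therefore contributes $o(1)$ to $\E^u\int c\,dt$, and each application
contributes at most $\kappa+\alpha+o(1)$. At most
$\lfloor\theta/(1-\alpha)\rfloor$ applications begin before time $\theta T_N$.
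Use \eqref{id} and let $\alpha\to0$ to obtain both upper bounds.
\end{proof}

\begin{exa}
Take scalar agents with $l=\av(x_i^2+u_i^2)$ and
\[
dx_i=(a\bar x+u_i)dt+dW_i,\qquad dY_i=x_idt+dW_i^u .
\]
Then $\Theta=G_1=1$, $J_\infty=2$ and
$\cA=\left(\begin{smallmatrix}a&-1\\1&-2\end{smallmatrix}\right)$. Neither the
mean-field feedback nor its value depends on $a$. For $a>1/2$, Theorem
\ref{stair} applies with $\lambda=(a-2+\sqrt{a^2+4a})/2$.
\end{exa}

\begin{exa}
With the same cost and $\lambda>0$, take
\[
dx_i=\big(-x_i+(1+\lambda)\bar x+\bar u\big)dt+dW_i,\qquad dY_i=\bar x\,dt+dW_i^u .
\]
Here $\Theta=G_1=0$ and $J_\infty=1/2$. Problem \eqref{kappa} reduces to
$\dot z=\lambda z+w$, $y=z$. The ratio $r=z/\sqrt S$ must go from
$\sqrt{2\lambda}$ to $0$, and
\[
\frac w{\sqrt S}=\dot r-f(r),\qquad f(r)=\lambda r-\frac{r^3}2 .
\]
Since $(\dot r-f)^2\ge-4\dot rf$, we get
$\kappa\ge4\int_0^{\sqrt{2\lambda}}f\,dr=2\lambda^2$. The paths
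$\dot r=-f(r)-\delta$ approach this value as $\delta\downarrow0$. Hence
$\kappa=2\lambda^2$, and over all admissible controls
\[
J_N=\frac12+\frac{4\lambda^3+o(1)}{\log N}.
\]
\end{exa}

\end{document}
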